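# All-Subset Least Squares Model Averaging with Many Gaussian Regressors: From the Garrote to the Long Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies least squares model averaging over all $2^p$ subsets of $p\to\infty$ potential regressors, with weights chosen by the Mallows criterion or the prediction criterion. The potential regressors are Gaussian. All but a vanishing fraction of their coefficients are local to zero, and the rest are arbitrary. The estimator undergoes a phase transition in the index $\gamma_n=(p/n)\sum_j\min(1,\beta_j^2/\sigma^2)$. For independent regressors and $p/n\to0$, we derive its exact first-order behavior. It is equivalent to the nonnegative garrote if and only if $\gamma_n\to0$, and to the unrestricted regression if and only if $\gamma_n\to\infty$. In the latter case it fits all $p$ coefficients while reporting $o(p)$ effective parameters. This collapse also occurs for well-conditioned or equicorrelated regressors whenever $\gamma_n\to\infty$ and $\limsup p/n<1$. In the independent case with $p/n\to0$, a simple data-driven choice of core regressors removes the transition.

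JEL classification: C13, C21, C52

Keywords: Model Averaging, All Subsets, Many Regressors, Core Regressors, Phase Transition

## 1 Introduction

An applied researcher usually has a few regressors that must appear in the regression and a long list of others that might. Model averaging avoids a choice among the resulting specifications. Each one is estimated, and the estimates are combined with weights that balance fit against an effective number of parameters.

Hansen (2007) chose the weights by a Mallows criterion (MMA), and Wan, Zhang and Zou (2010) allowed non-nested models. Xie (2012) introduced a model average prediction criterion (MAPC). He separated *core* regressors, which enter every model, from *potential* regressors, and averaged over every subset of the latter. His simulations trace the risk relative to the unrestricted, or long, regression as $R^2$ varies. He left open how the core should be chosen.

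Existing optimality theory says little about this estimator when the number $p$ of potential regressors grows. With $2^p$ models and a correct long regression, the conditions of Wan et al. (2010), Xie (2012) and Zhang (2021) fail. The bounds for convex weights in Bellec (2018) and Peng (2026) then have remainders of order at least $p$, which is the entire loss of the long regression.

More is known under orthogonality. All-subset averaging then separates across coefficients and gives the nonnegative garrote of Breiman (1995). Peng (2025) develops the minimax theory of that case, and Zhu, Wang, Zhang and Liang (2023) orthogonalize the regressors before averaging. Cui and Yang (2026) study oracle gains from non-nested averaging and search for candidates on a validation sample. Liu (2015) gives distribution theory in fixed dimension. Ando and Komaki (2023) and Chen, Jiang and Zhang (2026) compute high-dimensional risks for given weights. To our knowledge, the high-dimensional limit of the fitted all-subset average has not been found for a random design.

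One might expect independent regressors with $p/n\to0$ to behave like orthogonal ones, since their sample covariance matrix converges to the identity in operator norm. We show that this can fail, and we determine exactly when. We assume that the potential regressors are Gaussian and that all but a vanishing fraction of their coefficients are local to zero. The relevant index is

$$\gamma_n=\frac pn\sum_{j=1}^p\min\Big(1,\frac{\beta_j^2}{\sigma^2}\Big).\tag{1}$$

If $\gamma_n\to\infty$, MMA and MAPC reproduce the long regression, although their effective number of parameters is $o(p)$. This holds for well-conditioned or equicorrelated regressors and any $\limsup p/n<1$. For independent regressors and $p/n\to0$, we find the estimator and its loss for every behavior of $\gamma_n$. The garrote is the right approximation exactly when $\gamma_n\to0$. We then derive the effect of the collapse on the $t$ test for a core coefficient, and give a rule for choosing the core.

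Section 2 sets out the framework. Section 3 states the results, and Section 4 evaluates the limits numerically. Section 5 concludes. Appendix A contains the proofs.

## 2 All-Subset Model Averaging

The data satisfy

$$y=\mu+u,\qquad \mu=X_c\alpha+Z\beta .$$

The core matrix $X_c$ is nonrandom, has full rank, and has a fixed number $k_c$ of columns. The $n\times p$ matrix $Z$ holds the potential regressors. Model $S\subset\{1,\dots,p\}$ contains $X_c$ and the columns of $Z$ indexed by $S$. Its least squares estimates are $\hat\mu^S$, $\hat\alpha^S$ and $\hat\beta^S$, with excluded coefficients set to zero. A superscript $L$ denotes the long regression.

For $w$ in the unit simplex over all subsets, let

$$\hat\mu(w)=\sum_Sw_S\hat\mu^S,\qquad k(w)=k_c+\sum_Sw_S|S|,$$

and define $\hat\alpha(w)$ and $\hat\beta(w)$ in the same way. The two criteria are

$$\mathrm{MMA}(w)=\|y-\hat\mu(w)\|^2+2\hat\sigma_L^2k(w),\qquad \mathrm{MAPC}(w)=\|y-\hat\mu(w)\|^2\,\frac{n+k(w)}{n-k(w)},\tag{2}$$

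where $\hat\sigma_L^2$ is the usual variance estimate from the long regression. Throughout, $\hat w$ is any minimizer of either criterion. Its loss is $L_n=\|\hat\mu(\hat w)-\mu\|^2$.

Put $N=n-k_c$ and define the standardized coefficients

$$h=\sqrt N\beta/\sigma,\qquad \theta=\sqrt N\hat\beta^L/\sigma,\qquad \hat h=\sqrt N\hat\beta(\hat w)/\sigma .$$

For a vector $x$ and an index set $J$, $x_J$ is $x$ with its entries outside $J$ set to zero. The garrote estimate of $h$ is $\theta-\rho^0(\theta)$, where

$$\rho^0(z)=z\min(1,z^{-2})$$

is applied to each coordinate.

## 3 Asymptotic Properties

The quantities $p$, $\beta$ and $\Sigma$ may depend on $n$, while $\sigma$ is fixed.

**Assumption 1** *The rows of $Z$ are iid $\mathrm N(0,\Sigma)$. The errors are iid with mean zero and variance $\sigma^2>0$, and are independent of $Z$. Also, $p\to\infty$ and $\limsup p/n<1$.*

**Assumption 2** $\ \lim_{B\to\infty}\limsup_{n}\,p^{-1}\#\{j:|h_j|>B\}=0$.

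Assumption 2 imposes the local-to-zero condition of Xie (2012) on all but a vanishing fraction of the potential regressors. It leaves the exceptions unrestricted.

If $K$ coefficients are at least $\sigma$ in magnitude and the others are zero, then $\gamma_n=Kp/n$. If $\Sigma=I$ and every $|\beta_j|\le\sigma$, then $\gamma_n=(p/n)R^2/(1-R^2)$, where $R^2=\|\beta\|^2/(\|\beta\|^2+\sigma^2)$.

### 3.1 Collapse to the Long Regression

We call $\Sigma$ *well conditioned* if its eigenvalues stay in a compact subset of $(0,\infty)$. We call it *equicorrelated* if it has unit diagonal and a fixed common correlation in $[0,1)$, as in the simulations of Xie (2012).

**Theorem 1** *Let Assumptions 1 and 2 hold.*

*(i) If $\Sigma$ is well conditioned or equicorrelated and $\gamma_n\to\infty$, then*

$$\|\hat\mu(\hat w)-\hat\mu^L\|^2=o_p(p),\qquad k(\hat w)=o_p(p),\qquad \frac{L_n}{\sigma^2p}\to_p1.\tag{3}$$

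*(ii) Let $\Sigma$ be well conditioned, and replace the factor 2 in MMA by $\phi_n\ge1$. Then (3) holds if $\gamma_n/\phi_n^4\to\infty$ and $\phi_n\#\{j:|h_j|>B_0\}=o(p)$ for some fixed $B_0$.*

Part (ii) covers the penalty $\phi_n=\log n$ of Zhang, Zou, Liang and Carroll (2020). For example, let $p\sim n^{0.8}$, with about $n^{0.3}$ coefficients equal to $\sigma$ and the rest zero. The true model has loss of order $n^{0.3}$. With either penalty, the average has the loss $\sigma^2n^{0.8}(1+o_p(1))$ of the long regression.

The cause is omitted variable bias. When a model drops a strong regressor, sample correlations shift the coefficients that remain. Some subset retains just those regressors whose shifts point toward their long-regression estimates. A very small weight on that model moves all these coefficients and adds almost nothing to $k(w)$. The price is a bias in the dropped coefficient. Spread over $K$ strong regressors, this price is of order $n/K$, while the gain in fit is of order $p$.

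### 3.2 The Exact Limit

**Assumption 3** $\ \Sigma=I$ *and* $p/n\to0$.

Call a regressor *strong* if its index belongs to $H=\{j:|h_j|>(n/p)^{1/4}\}$. Under Assumptions 2 and 3, $|H|=o(p)$. For $J\subset H$, put $t_J=\|\beta_J\|/\sigma$.

Let $\varpi$ be a probability law for a random subset $J$ of $H$, and let $g$ be an independent standard normal variable. Define

$$\psi_\varpi(z)=\max_{\rho\in\mathbb R}\Big\{2\,\mathbb E\min\big(\rho(z+t_Jg),\,1\big)-\rho^2\Big\},\tag{4}$$

and let $\rho_\varpi(z)$ be the unique maximizer. Let $\Theta=h_I+g_0$, where $I$ is uniform on $\{1,\dots,p\}$ and $g_0$ is an independent standard normal variable. Define the convex function

$$\Phi(\varpi)=p^{-1}\|\mathbb E_\varpi h_J\|^2+\mathbb E\,\psi_\varpi(\Theta).\tag{5}$$

Here $J$ represents the omitted strong regressors. The first term is the cost of omitting them, and $t_Jg$ is the shift they induce in another coefficient. Problem (5) does not involve the realized design.

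Let $\varpi_n$ be any minimizer of $\Phi$. Write $\Phi_n,\psi_n,\rho_n$ for the associated quantities, and put $m_n=\mathbb E_{\varpi_n}h_J$.

**Lemma 1** *For any $\varpi$, write $\psi=\psi_\varpi$, $\rho=\rho_\varpi$ and $V=z+t_Jg$.*

*(i) We have $0\le\psi(z)\le\min\{2,2z\rho(z)\}$, $|\rho|\le\sqrt2$, and $|\rho(z)-\rho(z')|^2\le2\sqrt2|z-z'|$.*

*(ii) There is a function $\chi(z,J,g)\in[0,1]$ such that, for each $z$, $\rho(z)=\mathbb E[(1-\chi)V]$ and $\psi(z)=\rho(z)^2+2\mathbb E\chi$.*

*(iii) If $n\ge2k_c$, then $\mathbb E_\varpi\min(t_J,t_J^2)\le(2\gamma_n/p)^{1/2}\|\mathbb E_\varpi h_J\|$.*

*(iv) Put $F(t)=\mathbb E\min\{\rho_n(\Theta)(\Theta+tg),1\}$. For every $J\subset H$,*

$$2\{m_n^\top h_J/p+F(t_J)\}\ \ge\ \Phi_n+\|m_n\|^2/p+\mathbb E\rho_n(\Theta)^2 .$$

**Theorem 2** *Let Assumptions 1, 2 and 3 hold. Then*

$$\|\hat h-\{\theta-\rho_n(\theta)-m_n\}\|^2=o_p(p),$$

$$\frac{L_n}{\sigma^2p}=\mathbb E\{g_0-\rho_n(\Theta)\}^2+\frac{\|m_n\|^2}p+o_p(1),$$

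$$\frac{k(\hat w)}p=\tfrac12\,\mathbb E\{\psi_n(\Theta)-\rho_n(\Theta)^2\}+o_p(1).$$

The average over $2^p$ models therefore applies one scalar shrinkage rule to the long-regression estimates, and adds a deterministic bias to the strong ones. The next theorem locates the transition.

**Theorem 3** *Let Assumptions 1, 2 and 3 hold. Then*

*(i) $\|\hat h-\{\theta-\rho^0(\theta)\}\|^2=o_p(p)$ if and only if $\gamma_n\to0$;*

*(ii) $\|\hat h-\theta\|^2=o_p(p)$ if and only if $\gamma_n\to\infty$.*

When the strong coefficients are large, the intermediate rule has a closed form. For $a\ge0$, let

$$\rho^a(z)=\operatorname{sign}(z)\min\{(|z|-a)_+,\,1/|z|\}.$$

**Corollary 1** *Let Assumptions 1, 2 and 3 hold. Suppose that $\min_{j\in H}|\beta_j|\to\infty$, that $|H|p/n\to\gamma\in(0,\infty)$, and that $h_I\to_dh_\infty$. Put $\Theta_\infty=h_\infty+g_0$, with independent summands, and let $a$ be the unique solution of*

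$$2\pi a=\gamma\,\mathbb E|\rho^a(\Theta_\infty)|.\tag{6}$$

*Then $\rho_n\to\rho^a$ pointwise, and*

$$\frac{L_n}{\sigma^2p}\to_p\mathbb E\{g_0-\rho^a(\Theta_\infty)\}^2+\frac{2\pi a^2}{\gamma},\qquad \frac{k(\hat w)}p\to_p\mathbb E\Big(1-\frac a{|\Theta_\infty|}-\frac1{\Theta_\infty^2}\Big)_+ .$$

*The total weight that $\hat w$ gives to models omitting a strong regressor tends to zero in probability.*

The garrote sets the smallest estimates to zero. This rule leaves every estimate with $|\theta_j|\le a$ unshrunk. The difference is produced by models whose total weight vanishes, so a table of the most heavily weighted models need not reveal it.

### 3.3 Inference and the Choice of Core Regressors

Xie (2012) estimates the variance of $\hat\alpha_1(\hat w)$ by its variance at fixed weights, with $\sigma^2$ replaced by $\|y-\hat\mu(\hat w)\|^2/\{n-k(\hat w)\}$. His additional bias terms cancel, because the weighted deviations of the estimates from their weighted mean sum to zero. Let $T_n$ be the resulting $t$ statistic at the true value of $\alpha_1$.

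**Theorem 4** *Let Assumptions 1 and 2 hold, with $k_c\ge1$, normal errors and well-conditioned $\Sigma$. If $p/n\to\kappa\in(0,1)$ and $\gamma_n\to\infty$, then*

$$T_n\to_d\mathrm N\big(0,(1-\kappa)^{-2}\big).$$

Hjort and Claeskens (2003) showed that ignoring the randomness of the weights can distort inference. Here the distortion arises even though the potential regressors are independent of the core, as with a randomized treatment.

The mechanism behind Theorem 1 suggests that strong regressors belong in the core, whether or not their coefficients are of interest.

**Theorem 5** *Let Assumptions 1 and 3 hold. Minimize either criterion in (2) over the models that contain every potential regressor whose long-regression $t$ statistic exceeds $(n/p)^{1/4}$ in magnitude. Then, for every sequence of coefficient vectors,*

$$\|\hat h-\{\theta-\rho^0(\theta)\}\|^2=o_p(p).$$

## 4 Numerical Values of the Limits

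Table 1 evaluates Corollary 1 when $h_\infty=0$. Its first and last rows follow from Theorems 1 to 3. The entries come from the limit formulas and are not simulation results.

**Table 1: Limiting Loss and Reported Dimension**

| $a$ | $\gamma$ | $L_n/(\sigma^2p)$ | $k(\hat w)/p$ |
|---|---|---|---|
| 0 | 0 | 0.33 | 0.15 |
| 0.25 | 4.1 | 0.47 | 0.10 |
| 0.50 | 11.9 | 0.59 | 0.07 |
| 1 | 57 | 0.79 | 0.02 |
| $\infty$ | $\infty$ | 1 | 0 |

As the estimator fits more noise, it reports fewer parameters. In Theorem 4, a nominal 5% test rejects a true null with limiting probability 0.19 at $\kappa=1/3$ and 0.33 at $\kappa=1/2$.

## 5 Conclusion

Adding clearly bad models to a least squares average can change its first-order behavior, even when they receive vanishing weight. For independent Gaussian regressors with mostly local coefficients and $p/n\to0$, the index $\gamma_n$ determines when this happens. Keeping strong regressors in every model prevents it.

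Complete collapse requires $R^2\to1$, although the convergence may be arbitrarily slow when $p$ is proportional to $n$. For correlated regressors or proportional $p$, we have proved only that $\gamma_n\to\infty$ is sufficient. The exact limit at bounded $\gamma_n$ remains open in those cases.

## A Proof

Constants $C,c>0$ may change between appearances, and "whp" means with probability tending to one. We use two published facts.

* For $m\le N$, the singular values of an $N\times m$ standard normal matrix lie within $\sqrt m+x$ of $\sqrt N$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek 2001, Theorem II.13).
* If $g,g'$ are jointly normal with unit variances and correlation $\varsigma$, then $|\mathrm{Cov}(f_1(g),f_2(g'))|\le|\varsigma|\,\{\mathbb Ef_1(g)^2\,\mathbb Ef_2(g')^2\}^{1/2}$ (Gebelein 1941).

**Removing the core.** Let $O$ have $N$ orthonormal columns orthogonal to $X_c$. Put $X=O^\top Z/\sqrt N$, $e=O^\top u/\sigma$ and $G=X^\top X$, so that $\theta=h+G^{-1}X^\top e$. Let $P_S$ project on the columns $X_S$, and let $e_L$ be the residual from projecting $e$ on $X$. Define

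$$r(w)=\sum_Sw_S(I-P_S)X\theta,\qquad s(w)=\sum_Sw_S|S|,\qquad \mathcal C(w)=\|r(w)\|^2+2s(w).$$

Partitioned regression gives $r(\hat w)=X(\theta-\hat h)$ and

$$\|y-\hat\mu(w)\|^2=\sigma^2\{\|e_L\|^2+\|r(w)\|^2\},\qquad \|\hat\mu(w)-\hat\mu^L\|=\sigma\|r(w)\|.$$

It also gives $L_n/\sigma^2=\|X(\hat h-h)\|^2+O_p(1)$.

Apply an independent uniform rotation to $(X,e)$. This changes none of these norms or coefficient vectors. Afterwards $e$ is a scalar $1+o_p(1)$ times a standard normal vector independent of $X$. Hence

$$\|e_L\|^2/(N-p)\to_p1,\qquad \|X(\theta-h)\|^2/p\to_p1 .$$

Next,

$$\frac{\mathrm{MAPC}(w)}{\sigma^2}-\|e_L\|^2=\|r(w)\|^2\frac{n+k(w)}{n-k(w)}+\frac{2k(w)\|e_L\|^2}{n-k(w)}.$$

Uniformly in $w$, this lies whp between two positive constant multiples of $\mathcal C(w)+2k_c$. If $p/n\to0$, the factor is $1+o_p(1)$. The same statements hold for MMA. Since $\min\mathcal C\le2p$, we obtain

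$$\min\mathcal C=o_p(p)\ \Longrightarrow\ (3),\tag{7}$$

$$p/n\to0\ \Longrightarrow\ \mathcal C(\hat w)\le\min\mathcal C+o_p(p).\tag{8}$$

Moving $X\theta$ by $o_p(\sqrt p)$ moves every $r(w)$ by at most that amount. This changes $\min\mathcal C$ and $\mathcal C(\hat w)$ by $o_p(p)$. We may therefore take $e\sim\mathrm N(0,I)$ from now on.

**Grouping.** Let $R\ge1$ and let $H$ be any index set. Form groups successively, closing each as soon as its sum of $\min(1,h_j^2/N)$ reaches $R$. This gives

$$K=\Big\lfloor\frac1{R+1}\sum_{j\in H}\min(1,h_j^2/N)\Big\rfloor\tag{9}$$

disjoint sets $J_1,\dots,J_K\subset H$ with $\|h_{J_k}\|^2\ge NR$. Indices with $|h_j|\le B$ contribute at most $B^2(p/N)^2$ to $\gamma_n$.

**Lemma 2** *Let Assumption 1 hold with $\Sigma$ well conditioned. Fix $B\ge1$ and, in this lemma only, put $H=\{j:|h_j|>B\}$. Let $q\in(0,1/2]$ and $R\ge1$ depend on $n$, and suppose that*

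$$q^2R\to\infty,\qquad q^2Kp/N\to\infty .$$

*Then, with probability at least $1-C/B-o(1)$, some $w$ satisfies $\|r(w)\|^2\le Cp/B$ and $s(w)\le|H|+2qp$. The constant $C$ does not depend on $B$.*

**Proof of Lemma 2.** *Step 1: splitting the design.* Let $W=H^c$, which we may assume nonempty, and define

$$\xi=G_{HH}^{-1}X_H^\top X_W,\qquad \tilde X=X_W-X_H\xi,\qquad \tilde G=\tilde X^\top\tilde X .$$

We regard $\theta_W=h_W+\tilde G^{-1}\tilde X^\top e$ as a vector in $\mathbb R^W$. Whp the eigenvalues of $G$ lie in $[1/C,C]$. In that case so do those of $G_{HH}$ and $\tilde G$, and $\|\xi\|\le C$.

Condition on $(X_H,\tilde X,e)$, with $G_{HH}$ and $\tilde G$ satisfying these bounds. This fixes $\theta_W$. The matrix $\xi$ is conditionally Gaussian with covariance $G_{HH}^{-1}\otimes\Sigma_{W|H}/N\succeq cI/N$, where $\Sigma_{W|H}$ is the partial covariance matrix.

The vectors $v_k=h_{J_k}/\|h_{J_k}\|$ are orthonormal in $\mathbb R^H$. For a small constant $c_0>0$, we may therefore realize $\xi$ as

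$$\xi=\xi^\circ+\frac{c_0}{\sqrt N}\sum_{k=1}^Kv_k\zeta_k^\top\tilde G,\tag{10}$$

where the $\zeta_k$ are iid $\mathrm N(0,I_W)$ and independent of $\xi^\circ$. The second term in (10) has bounded operator norm whp, so $\|\xi^\circ\|\le C$ whp. Condition also on such a $\xi^\circ$.

*Step 2: choosing the models.* Put $\lambda_i=\theta_i1\{|\theta_i|\le2B\}/(2B)$ for $i\in W$. Let $z_q$ be the upper $q$ quantile of $\mathrm N(0,1)$. Using further independent standard normals $\zeta'_{ki}$, define

$$S_k=\{i\in W:\lambda_i\zeta_{ki}+(1-\lambda_i^2)^{1/2}\zeta_{ki}'>z_q\}.$$

Every $S_k$ has the law of a set $S$ that includes each $i\in W$ independently with probability $q$. For $i\notin S_k$,

$$\mathbb E(\zeta_{ki}\mid S_k)=-c_q\lambda_i,\qquad c_q=\frac{\varphi(z_q)}{1-q}\ge\frac q2,$$

where $\varphi$ is the normal density.

Let $\tilde P_S$ project on $\tilde X_S$, and put $\bar Q=\mathbb E(I-\tilde P_S)$. We have $\mathbb E\zeta_k=0$, and $I-\tilde P_S$ annihilates $\tilde X_S$. Therefore

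$$\mathbb E(\tilde P_{S_k}\tilde X\zeta_k)=-\mathbb E\{(I-\tilde P_{S_k})\tilde X\zeta_k\}=c_q\bar Q\tilde X\lambda.\tag{11}$$

*Step 3: their omitted variable bias.* Let $M_k=S_k\cup(H\setminus J_k)$, and define

$$f_k=(I-P_{M_k})Xh_{J_k},\qquad d_k=\|h_{J_k}\|f_k/\|f_k\|^2,\qquad b_k=X_H^\top d_k .$$

Then $b_k$ is supported on $J_k$, and $v_k^\top b_k=1$. The vector $d_k$ lies in the span of $(X_H,\tilde X_{S_k})$ and is orthogonal to $X_{S_k}$. Writing $S=S_k$ and using (10), we get

$$d_k=X_HG_{HH}^{-1}b_k-\tilde X_S\tilde G_{SS}^{-1}\xi_{\cdot S}^\top b_k=A_Sb_k-\frac{c_0}{\sqrt N}\tilde P_S\tilde X\zeta_k,\tag{12}$$

where $A_S=X_HG_{HH}^{-1}-\tilde X_S\tilde G_{SS}^{-1}(\xi^\circ_{\cdot S})^\top$. The map $A_S$ has norm at most $C$ and depends on $k$ only through $S$.

By Cauchy–Schwarz, $d_k$ is the shortest vector that is orthogonal to $X_{M_k}$ and has inner product one with $X_Hv_k$. Replacing $b_k$ by $v_k$ in the middle expression of (12) gives another such vector. Hence

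$$\|d_k\|+\|b_k\|\le C(1+\|\zeta_k\|/\sqrt N),$$

and both norms have bounded second moments.

The span of $X_{M_k}$ involves only the rows of $\xi$ indexed by $J_k$. Thus $d_k$ is a function of $(\zeta_k,\zeta_k')$. The $d_k$ are independent, so $\|\sum_k(d_k-\mathbb Ed_k)\|=O_p(\sqrt K)$.

The $S_k$ have a common law, and the $b_k$ have disjoint supports. Consequently,

$$\Big\|\sum_k\mathbb EA_{S_k}b_k\Big\|=\Big\|\mathbb E_SA_S\sum_k\mathbb E(b_k\mid S_k=S)\Big\|\le C\sqrt K .$$

Put $\tau=2B\sqrt N/(Kc_0c_q)$. Then $\tau\sqrt K=o(\sqrt p)$, and (11) and (12) give, in Euclidean norm,

$$\tau\sum_kd_k=-\bar Q\tilde X(2B\lambda)+o_p(\sqrt p).\tag{13}$$

*Step 4: the weights.* Let $\omega_k=\tau\|d_k\|^2/\|h_{J_k}\|$, so that $\omega_kf_k=\tau d_k$. Since $\|d_k\|^2\le1/\lambda_{\min}(G)$, whp every $\omega_k\le C\tau/\sqrt{NR}$. Hence

$$\omega=\sum_k\omega_k\le\frac{CB}{q\sqrt R}\to0 .$$

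Let $w^0$ be the law of $H\cup S$, so that $r(w^0)=\bar Q\tilde X\theta_W$. Form $w$ from $(1-\omega)w^0$ by adding mass $\omega_k$ to model $M_k$. Because $\sum_k|S_k|=O_p(Kqp)$, we have $s(w)\le|H|+2qp$ whp.

Finally, $(I-P_{M_k})X\theta=f_k+(I-P_{M_k})X(\theta-h_H)$, and $\|\theta-h_H\|=O_p(\sqrt p)$. By (13),

$$r(w)=\bar Q\tilde X(\theta_W-2B\lambda)+o_p(\sqrt p).$$

Moreover,

$$\|\theta_W-2B\lambda\|^2\le4\sum_i(\theta_i-h_i)^21\{|\theta_i-h_i|>B\}.$$

Given a well-conditioned $X$, each $\theta_i-h_i$ is centered normal with bounded variance. The right side then has mean at most $Cp/B^2$. Markov's inequality completes the proof. ∎

**Proof of Theorem 1.** First let $\Sigma$ be well conditioned. Fix $B$ and $q$, and take $R=\sqrt{\gamma_n}$. By (9), the conditions of Lemma 2 hold. With probability at least $1-C/B-o(1)$,

$$\min\mathcal C/p\le C/B+2\#\{j:|h_j|>B\}/p+4q .$$

Let $B\to\infty$ and $q\to0$, and apply Assumption 2 and (7).

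Now let $\Sigma$ have common correlation $\varsigma$. Fix $q$, and keep in every model the $\lceil qp\rceil$ regressors with the smallest $|h_j|$. After these are partialled out, the remaining regressors are Gaussian, with covariance eigenvalues in $[1-\varsigma,1+1/q]$. Their index (1) still diverges, and Assumptions 1 and 2 still hold. The first case gives $\min\mathcal C\le2qp+o_p(p)$. Since $q$ is arbitrary, part (i) follows.

For (ii), choose $\epsilon_n\to0$ such that $\epsilon_n^6\gamma_n/\phi_n^4\to\infty$. Take $q=\epsilon_n/\phi_n$ and $R=\phi_n^2/\epsilon_n^4$. Lemma 2 applies for every fixed $B\ge\max(B_0,1)$. Letting $B\to\infty$ gives

$$\min_w\{\|r(w)\|^2+\phi_ns(w)\}=o_p(p).$$

This conclusion is unaffected by the passage to normal errors. Since $\hat\sigma_L^2\to_p\sigma^2$, it implies (3). ∎

**Proof of Lemma 1.** The objective in (4) vanishes at $\rho=0$ and is at most $2\min(\rho z,1)-\rho^2$. This gives the bounds on $\psi$ and $|\rho|$.

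The objective is a concave function minus $\rho^2$. If two such objectives have maximizers in $[-\sqrt2,\sqrt2]$ and differ there by at most $d$, their maximizers differ by at most $\sqrt d$. This proves the rest of (i), and we use it again below.

The first-order condition in (4) is $\rho=\mathbb E[(1-\chi)V]$. Here $\chi=1$ when $\rho V>1$, $\chi=0$ when $\rho V<1$, and $\chi$ is a suitable constant in $[0,1]$, depending on $z$, when $\rho V=1$. Since $\min(\rho V,1)=\rho(1-\chi)V+\chi$, part (ii) follows.

For (iii), put $v_j=\operatorname{sign}(\beta_j)\min(1,|\beta_j|/\sigma)$ for $j\in H$, and $v_j=0$ otherwise. Since $|\beta_j|/\sigma\le t_J$ for $j\in J$,

$$\|v\|^2\le\frac{n\gamma_n}p,\qquad \frac{v^\top h_J}{\sqrt N}=\sum_{j\in J}\min\Big(\frac{|\beta_j|}\sigma,\frac{\beta_j^2}{\sigma^2}\Big)\ge\min(t_J,t_J^2).\tag{14}$$

Take expectations and apply Cauchy–Schwarz.

For (iv), differentiate $\Phi$ at $\varpi_n$ in the direction of the point mass at $J$. The maximizer in (4) is unique and bounded, so the envelope theorem and dominated convergence apply. They give

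$$m_n^\top(h_J-m_n)/p+F(t_J)-\mathbb E_{J'\sim\varpi_n}F(t_{J'})\ge0 .$$

Now use $2\mathbb E_{\varpi_n}F(t_{J'})=\mathbb E\psi_n(\Theta)+\mathbb E\rho_n(\Theta)^2$. ∎

**A trial law.** Given the groups in (9) and $0\le x\le\sqrt R$, let $\varpi^x$ put mass $x/(Kt_{J_k})$ on $J_k$ and the remaining mass on the empty set. Then

$$\mathbb Et_J=x,\qquad \mathrm P(J\ne\emptyset)\le x/\sqrt R,\qquad \|\mathbb Eh_J\|^2/p=x^2N/(Kp).\tag{15}$$

**Proof of Theorem 2.** Put $\delta=\sqrt{p/N}$ and $W=H^c$, with $H$ as in Section 3.2. We have $\|G-I\|=O_p(\delta)$.

The vector $e^*=G^{-1/2}X^\top e$ is standard normal and independent of $X$. Also $\|\theta-h-e^*_W\|=o_p(\sqrt p)$, because $|H|=o(p)$. By the remark after (8) and Lemma 1(i), we may replace $\theta$ by $h+e_W^*$. From now on $\theta$ is independent of $X$, its entries are independent, and $\theta_H=h_H$.

By passing to subsequences, it suffices to treat $\gamma_n\to\infty$ and bounded $\gamma_n$.

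Suppose that $\gamma_n\to\infty$. Use (15) with $R=\sqrt{\gamma_n}$ and fixed $x$. Under $\varpi^x$,

$$\mathbb E\min(\rho V,1)\le|\rho z|+\mathrm P(J\neq\emptyset)-|\rho|x/\sqrt{2\pi}.$$

Hence $\psi_{\varpi^x}(z)\to0$ uniformly for $|z|\le x/\sqrt{2\pi}$. The cost term in (15) also vanishes. Since $\Theta$ is tight and $x$ is arbitrary, $\Phi_n\to0$. By Lemma 1(ii), $\|m_n\|^2/p$, $\mathbb E\psi_n(\Theta)$ and $\mathbb E\rho_n(\Theta)^2$ all vanish. The assertions then follow from Theorem 1.

Now let $\gamma_n$ be bounded. Since $\Phi_n\le2$, we have $\|m_n\|^2\le2p$. Lemma 1(iii) shows that $\mathbb E_{\varpi_n}t_J$ is bounded.

*Step 1: a uniform expansion.* For a model $S$, write $T=S^c$, $J=T\cap H$ and $U=T\cap W$. For $i\in W$, put $\eta_i(J)=x_i^\top Xh_J$, where $x_i$ is column $i$ of $X$.

The matrix $X^\top(I-P_S)X$ vanishes outside its $T\times T$ block. That block is

$$G_{TT}-G_{TS}G_{SS}^{-1}G_{ST}=G_{TT}+O_p(\delta^2),$$

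uniformly in $S$ and in operator norm. Therefore

$$X^\top(I-P_S)X\theta=h_J+\{\theta+\eta(J)\}_U+\Delta_S,\qquad \|\Delta_S\|\le o_p(\sqrt p)(1+t_J),\tag{16}$$

uniformly in $S$. To verify the bound, note that

$$\|\Delta_S\|\le O_p(\delta)\|\theta_W\|+\{\|G_{HH}-I\|+O_p(\delta^2)\}\sqrt N\,t_J .$$

Here $\|\theta_W\|=O_p(\delta^{-1/2}\sqrt p)$, $\sqrt N\|G_{HH}-I\|=O_p(\sqrt{|H|+1})$, and $\delta^2\sqrt N=\delta\sqrt p$.

Given $\theta$ and $X_H$, the variables $\eta_i(J)$, $i\in W$, are iid $\mathrm N(0,\hat t_J^2)$. Their scale is $\hat t_J=\|Xh_J\|/\sqrt N=t_J\{1+O_p(\delta)\}$, uniformly in $J$.

*Step 2: a lower bound for all weights.* We first show that, uniformly in $J\subset H$,

$$\sum_{i\in W}\min\{\rho_n(\theta_i)(\theta_i+\eta_i(J)),1\}\ge pF(t_J)-o_p(p)(1+t_J).\tag{17}$$

Given $\theta$ and $X_H$, the sum is a $\sqrt{2p}\,\hat t_J$-Lipschitz function of independent standard normals. Gaussian concentration and a union bound over $2^{|H|}$ sets bound its deviation from its conditional mean by $t_JO_p(\sqrt{p(|H|+1)})$. This is $o_p(p)t_J$.

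The conditional mean is $\sum_{i\in W}F(\theta_i,\hat t_J)$, where $F(z,t)=\mathbb E\min\{\rho_n(z)(z+tg),1\}$. This function is $\sqrt2$-Lipschitz in $t$, so $\hat t_J$ may be replaced by $t_J$.

Because $z\rho_n(z)\ge0$, the ratio $F(z,t)/(1+t)$ is uniformly bounded. For $|z|\le B$, it is Lipschitz in $t/(1+t)$ with a constant depending only on $B$. The law of large numbers on a finite grid, together with tightness of $\Theta$, proves (17).

Fix $\epsilon\in(0,1)$. With $v$ as in (14), define

$$\varrho=m_n+\{\rho_n(\theta)\}_W+\epsilon\delta\sqrt p\,v .$$

The last term has norm at most $C\epsilon\sqrt p$. Hence

$$\|X\varrho\|^2/p=\|m_n\|^2/p+\mathbb E\rho_n(\Theta)^2+O(\epsilon)+o_p(1).$$

In the next sum, each $i\in W$ contributes $\rho_n(\theta_i)(\theta_i+\eta_i)$ when omitted and one when included. By (14), (16) and (17), uniformly in $S$,

$$(X\varrho)^\top(I-P_S)X\theta+|S|\ge m_n^\top h_J+pF(t_J)+\epsilon p\min(t_J,t_J^2)-o_p(p)(1+t_J).$$

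The last two terms together are at least $-o_p(p)$. Average over $S$ and apply Lemma 1(iv). Using

$$\|r\|^2=\|r-X\varrho\|^2+2(X\varrho)^\top r-\|X\varrho\|^2,$$

we obtain, uniformly in $w$,

$$\mathcal C(w)\ge\|r(w)-X\varrho\|^2+p\{\Phi_n-C\epsilon-o_p(1)\}.\tag{18}$$

*Step 3: weights that attain the bound.* Fix $B$ and $\epsilon$. Let $w$ be the law of the following random model, given the data. Draw $J\sim\varpi_n$ and include $H\setminus J$. Draw independent standard normals $g_i'$ and put

$$\tilde g_i=\frac{\eta_i(J)+\epsilon g_i'}{(\hat t_J^2+\epsilon^2)^{1/2}} .$$

Include $i\in W$ with probability $\chi_i=\chi(\theta_i,J,\tilde g_i)$ if $|\theta_i|\le B$, and with probability $\chi_i=1$ otherwise. Write $\mathbb E_*$ for expectation over these draws. By (16),

$$X^\top r(w)=m_n+\big(\mathbb E_*[(1-\chi_i)(\theta_i+\eta_i(J))]\big)_{i\in W}+o_p(\sqrt p).\tag{19}$$

Condition on $\theta$ and $X_H$, with $\|G_{HH}-I\|\le C\delta$, which holds whp. For each $J$, $\tilde g_i$ is standard normal. Direct calculation gives $\mathbb E(\eta_i-\hat t_J\tilde g_i)^2\le\epsilon^2$. Replacing $\eta_i$ by $t_J\tilde g_i$ in (19) therefore changes each coordinate by at most $\epsilon+o(1)$ in $L^2$.

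Let $Y_i=\mathbb E_*[(1-\chi_i)(\theta_i+t_J\tilde g_i)]$. It is zero if $|\theta_i|>B$. Otherwise its mean is $\rho_n(\theta_i)$, by Lemma 1(ii). Take two independent draws, with sets $J$ and $J'$. Gebelein's inequality gives

$$\mathrm{Var}(Y_i)\le\mathbb E_{J,J'}\frac{|h_J^\top Gh_{J'}|\,(B+t_J)(B+t_{J'})}{N(\hat t_J^2+\epsilon^2)^{1/2}(\hat t_{J'}^2+\epsilon^2)^{1/2}}\le C_{B,\epsilon}\Big\{\frac{\|m_n\|^2}N+\delta(\mathbb Et_J)^2\Big\}\to0 .$$

The second inequality uses that $h_J^\top h_{J'}$ is nonnegative and has mean $\|m_n\|^2$.

By Markov's inequality, with probability at least $1-\epsilon-o(1)$,

$$\|r(w)\|^2/p\le\|m_n\|^2/p+\mathbb E\rho_n(\Theta)^2+C\sqrt\epsilon .$$

The variables $\mathbb E_*\chi_i$ are bounded and conditionally independent. Hence

$$s(w)/p\le\mathbb E\chi(\Theta,J,g)+\mathrm P(|\Theta|>B)+o_p(1).$$

Let $B\to\infty$ and $\epsilon\to0$. Lemma 1(ii) gives $\min\mathcal C\le p\Phi_n+o_p(p)$.

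*Step 4: conclusion.* Combine this bound with (8) and (18), and let $\epsilon\to0$. We find

$$\mathcal C(\hat w)=p\Phi_n+o_p(p),\qquad \|r(\hat w)-X\{m_n+\rho_n(\theta)\}\|^2=o_p(p).$$

Since $r(\hat w)=X(\theta-\hat h)$, the first assertion follows. Thus

$$\hat h-h=\{e^*-\rho_n(\theta)\}_W-m_n+o_p(\sqrt p).$$

The two main terms have disjoint supports, so the law of large numbers gives the loss. The last assertion follows from $2s(\hat w)=\mathcal C(\hat w)-\|r(\hat w)\|^2$. ∎

**Proof of Theorem 3.** Let $\psi^0$ be the value of (4) when $J=\emptyset$ almost surely. The corresponding maximizer is $\rho^0$. If $\mathbb Et_J\to0$ along a sequence of laws, then $\psi\to\psi^0$ and $\rho\to\rho^0$ uniformly, by the stability bound in the proof of Lemma 1.

Suppose that $\gamma_n\to0$. Lemma 1(iii) gives $\mathbb E_{\varpi_n}t_J\to0$. Since $\Phi_n\le\mathbb E\psi^0(\Theta)$, it follows that $\|m_n\|^2/p\to0$. Theorem 2 gives sufficiency in (i). Sufficiency in (ii) is Theorem 1.

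For necessity in (ii), take a subsequence on which $\gamma_n$ is bounded. Then $\mathbb E_{\varpi_n}t_J$ is bounded. Setting $\rho=1/z$ in (4) shows that $\psi_n(z)\ge1$ for all $|z|$ above some fixed $z_0$. By Lemma 1(i), $|\rho_n(z)|\ge1/(2|z|)$ for those $z$.

Assumption 2 and the normal component of $\Theta$ imply that every fixed interval of positive length has probability bounded away from zero. Therefore $\liminf\mathbb E\rho_n(\Theta)^2>0$. Theorem 2 now rules out $\|\hat h-\theta\|^2=o_p(p)$.

For necessity in (i), first take a subsequence with $\gamma_n\to\infty$. Then $\hat h=\theta+o_p(\sqrt p)$, whereas $\|\rho^0(\theta)\|^2\ge cp$ whp. So $\hat h$ is not equivalent to the garrote.

It remains to treat $\gamma_n\to\gamma\in(0,\infty)$. Use (15) with $R=1$ and small fixed $x>0$. Its cost term is at most $Cx^2$. Define

$$D(t)=\min(\rho z,1)-\mathbb E\min\{\rho(z+tg),1\}.$$

This function is nonnegative and convex, with $D(0)=0$. For $z\in[1/2,1]$, $\rho\in[1/4,\sqrt2]$ and $t\ge1$, we have $D(t)\ge tD(1)\ge ct$. For these $z$ and $\rho<1/4$, the objective defining $\psi^0$ is at least $1/16$ below its maximum.

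It follows that $\psi_{\varpi^x}\le\psi^0-cx$ on $[1/2,1]$, and $\psi_{\varpi^x}\le\psi^0$ elsewhere. For sufficiently small $x$, this gives $\Phi_n\le\mathbb E\psi^0(\Theta)-c'$ with $c'>0$.

If $\|m_n\|^2/p\to0$ along a subsequence, Lemma 1(iii) would give $\mathbb Et_J\to0$ and hence $\Phi_n=\mathbb E\psi^0(\Theta)+o(1)$. This is a contradiction, so $\|m_n\|^2\ge cp$. The vector $m_n$ is supported on $H$, where $\rho_n(\theta)-\rho^0(\theta)$ has norm $o(\sqrt p)$. By Theorem 2, $\hat h$ is not equivalent to the garrote. ∎

**Proof of Corollary 1.** Here $\gamma_n\to\gamma$. Consider laws with bounded $\mathbb Et_J$, which include $\varpi_n$, and put $a'=\mathbb Et_J/\sqrt{2\pi}$. We have

$$\mathrm P(J\ne\emptyset)\le\frac{\sigma\,\mathbb Et_J}{\min_{j\in H}|\beta_j|}\to0.\tag{20}$$

Also $|\mathbb E\min\{\rho(z+tg),1\}+|\rho|t/\sqrt{2\pi}|\le1+|\rho z|$ for every $t$. The objective in (4) is therefore

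$$2\min(\rho z,1)-2a'|\rho|-\rho^2+o(1),$$

uniformly for bounded $(\rho,z)$. Without the remainder, its maximizer is $\rho^{a'}(z)$. Denote its maximum by $\psi^{a'}(z)$.

Since $t_J\le\sum_{j\in J}|\beta_j|/\sigma$, Cauchy–Schwarz gives

$$\|\mathbb Eh_J\|^2/p\ge N(\mathbb Et_J)^2/(|H|p).$$

Equality holds for laws that put mass proportional to $1/|\beta_j|$ on the singletons and the rest on the empty set. Thus (5) reduces in the limit to minimizing

$$2\pi a'^2/\gamma+\mathbb E\psi^{a'}(\Theta_\infty),\qquad a'\ge0 .$$

This function is strictly convex and coercive. Its derivative is $4\pi a'/\gamma-2\mathbb E|\rho^{a'}(\Theta_\infty)|$, so its minimizer is the solution of (6). Consequently $\rho_n\to\rho^a$ and $\psi_n\to\psi^a$ locally uniformly, and $\|m_n\|^2/p\to2\pi a^2/\gamma$. Theorem 2 gives the two limits, because $\{\psi^a(z)-\rho^a(z)^2\}/2=(1-a/|z|-z^{-2})_+$.

Finally, let $J$ have the law of $H\setminus S$ under $\hat w$. By (16), $\|\mathbb Eh_J\|\le O_p(\sqrt p)+o_p(\sqrt p)\mathbb Et_J$. Lemma 1(iii) then gives $\mathbb Et_J=O_p(1)$, and (20) proves the last assertion. ∎

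**Proof of Theorem 4.** Let $\ell$ be the first column of $X_c(X_c^\top X_c)^{-1}$. Put

$$g_1=\frac{\ell^\top u}{\sigma\|\ell\|},\qquad b=\frac{Z^\top\ell}{\|\ell\|\sqrt N}.$$

Then $g_1\sim\mathrm N(0,1)$ and $b\sim\mathrm N(0,\Sigma/N)$. They are independent of each other and of $(X,e)$. The criteria depend only on $(X,e)$, and we break ties among minimizers using $(X,e)$ alone. Partitioned regression gives

$$\frac{\hat\alpha_1(\hat w)-\alpha_1}{\sigma\|\ell\|}=g_1+b^\top(h-\hat h).$$

By Theorem 1, $\|\hat h-\theta\|^2=o_p(N)$. The variable $(\theta-h)^\top\Sigma(\theta-h)/N$ has the law of a ratio of independent variables $\chi_p^2/\chi^2_{N-p+1}$, and so tends to $\kappa/(1-\kappa)$. The display therefore converges to $\mathrm N(0,1/(1-\kappa))$.

Let $A=\sum_S\hat w_SG_{SS}^{-1}$, with each inverse padded by zeros. The variance at fixed weights is $\sigma^2\|\ell\|^2(1+\|XAb\|^2)$. Whp,

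$$\mathbb E(\|XAb\|^2\mid X,e)\le C\,\mathrm{Tr}(A)/N\le Cs(\hat w)/N=o_p(1).$$

By (3), $\|y-\hat\mu(\hat w)\|^2/\{n-k(\hat w)\}\to_p\sigma^2(1-\kappa)$. The result follows. ∎

**Proof of Theorem 5.** Let $E$ be the set of regressors that may be omitted, and put $B_n=(n/p)^{1/4}$. The long-regression $t$ statistics equal $\theta_j\{1+o_p(1)\}$, uniformly in $j$. Whp, therefore, $|\theta_j|\le2B_n$ on $E$ and $|\theta_j|\ge B_n/2$ outside $E$.

Uniformly over the permitted models,

$$X^\top(I-P_S)X\theta=\theta_{S^c}+O_p(\delta B_n\sqrt p)=\theta_{S^c}+o_p(\sqrt p).$$

Let $d_j$ be the total weight of the models omitting $j$. Every $d\in[0,1]^E$ is attainable. Uniformly where $\mathcal C(w)\le3p$,

$$\mathcal C(w)=2p+\sum_{j\in E}(d_j^2\theta_j^2-2d_j)+o_p(p).$$

The same approximation holds at $d_j^*=\min(1,\theta_j^{-2})$, which minimizes the sum. The excess of the sum over its minimum is at least $\sum_{j\in E}(d_j-d_j^*)^2\theta_j^2$.

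The long model is permitted, so (8) holds on the restricted simplex. It follows that $\theta-\hat h=\{\rho^0(\theta)\}_E+o_p(\sqrt p)$. Outside $E$, $|\rho^0(\theta_j)|\le2/B_n\to0$, which completes the proof. ∎
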